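# How Many Local Explanations Make a Global One? A Sharp Count for Tabular LIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular LIME cuts each of $d$ features into $p$ bins and explains one instance at a time by $d+1$ numbers. We ask how many instances must be explained before all other explanations are determined. We work in the large sample limit computed by Garreau and von Luxburg. For arbitrary models, the answer depends neither on the bandwidth nor on the bin boundaries. It equals $(1+o(1))\max\{p^d/(d+1),(p-1)^d\}$ as the grid grows, however $p$ and $d$ are related, and it is exactly $(p-1)^d$ when $d<p$. Random instances do much worse: for fixed $p$ and large $d$, they must occupy a fraction $1-p^{-1/(p-1)}$ of the grid. For forests of fixed depth $k\ge3$, in contrast, random instances are asymptotically optimal: $(1+o(1))(p-1)^kd^{k-1}/k!$ of them determine the binned model, and the recovery is stable.

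## 1. Introduction

Local explanations are seldom read one at a time. A practitioner looks at several before deciding to trust a model, an auditor asks for a batch, and a competitor may collect them in order to copy the model. All three hope that the explanations they have seen say something about those they have not. The paper introducing LIME already proposes a heuristic for picking a representative set of instances (Ribeiro et al., 2016).

For tabular data, Garreau and von Luxburg (2020) computed the output of LIME when the number of perturbed samples is large. They found that it is linear in the model and depends on the instance only through its bins. A model therefore has exactly $p^d$ explanations, one for each cell of a grid. They also observed that a bump in the model shows up in distant cells aligned with it, which suggests that these explanations constrain one another. We are led to ask: *"How many instances must be explained before all the other explanations are determined?"*

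Counting parameters gives a first guess. An explanation consists of $d+1$ numbers, so a model with $D$ degrees of freedom should require about $D/(d+1)$ explanations. We find out when this guess is right.

**Main findings.**

- **A sharp count for arbitrary models (Section 3.1).** The smallest sufficient number of instances is asymptotic to $\max\{p^d/(d+1),(p-1)^d\}$. The guess is right on coarse grids and wrong on fine ones, and the change occurs near $d=p\log p$.
- **A threshold for random instances (Section 3.2).** For fixed $p$ and large $d$, random cells must fill a constant fraction of the grid, about $37\%$ for the default quartiles. Well-chosen cells need only a fraction of about $1/d$.
- **Additive models (Section 4.1).** Exactly $p-1$ instances are needed, in any dimension.
- **Forests (Section 4.2).** For trees of fixed depth $k\ge3$, the guess is asymptotically right and random instances achieve it. At depth two it can be wrong by a factor of two.

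The difficulty lies in the upper bounds, where almost none of the reported numbers may be wasted. The instances live on a finite grid, so we cannot put them in general position.

**Related work.** The closest result that we know is due to Milli et al. (2019). They reconstruct two-layer ReLU networks from gradients, with a number of queries within a logarithmic factor of the parameter count. We obtain the leading constant for the explanations of Tabular LIME. Extraction attacks using LIME have been studied empirically (Oksuz et al., 2024; Magara et al., 2026). Bhattacharjee and von Luxburg (2024) bound the cost of a different task, checking that local explanations are faithful.

Least squares with product weights is known to produce weighted Banzhaf values (Hammer and Holzman, 1992; Marichal and Mathonet, 2011), and describing a value by a potential goes back to Hart and Mas-Colell (1989). Proposition 1 is a version of these ideas on the grid. When $p=2$, it turns our question into that of covering the cube by balls of radius one, which Kabatiansky and Panchenko (1988) solved asymptotically. That case of Theorem 2 is theirs. For $p\ge3$, covering is necessary but no longer sufficient, and the problem becomes one of rank.

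Our result on forests is an asymptotic, discrete counterpart of the theorem of Alexander and Hirschowitz (1995) on interpolating values and gradients at general points. Quadrics are an exception there too. For values alone at random Boolean points, see Baldi and Vershynin (2019) and Luh (2026).

**Summary of the paper.** Section 2 recalls Tabular LIME and translates the question into linear algebra. Section 3 states the main result and outlines its proof. Section 4 treats models with additional structure. The longer proofs are in the Appendix.

## 2. Tabular LIME on the whole grid

### 2.1 The algorithm and its limit

Each axis is cut into $p\ge2$ bins. We call the elements of $G:=\{1,\ldots,p\}^d$ *cells*. The *distance* between two cells is the number of coordinates in which they differ, and cells at distance one are *neighbors*. The *line* $\ell_j(b)$ consists of the $p$ cells that agree with $b$ outside coordinate $j$.

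Let $f$ be a bounded model, and let the instance to explain lie in the cell $b$. A perturbed example $x$ has independent coordinates. Each is obtained by drawing a uniform bin and then a truncated Gaussian in that bin. Set $z_j=1$ if $x_j$ falls in bin $b_j$, and $z_j=0$ otherwise. Tabular LIME regresses $f(x)$ on $(1,z)$ with weight $\pi=\exp(-\|\mathbf 1-z\|^2/(2\nu^2))$, where $0<\nu<\infty$ is the bandwidth.

Put $c:=1/p+(1-1/p)e^{-1/(2\nu^2)}$ and $\alpha:=1/(pc)$. By Theorem 1 of Garreau and von Luxburg (2020), without regularization the coefficients converge in probability to

$$\beta_j^f(b)=\frac{\mathbb E[\pi z_jf(x)]-\alpha\,\mathbb E[\pi f(x)]}{c^d\alpha(1-\alpha)},\qquad \beta_0^f(b)=\frac{\mathbb E[\pi f(x)]}{c^d}-\alpha\sum_{j=1}^d\beta_j^f(b).\tag{1}$$

We call $\beta^f(b)\in\mathbb R^{d+1}$ the *explanation* at $b$.

### 2.2 All explanations come from one function

The *binned model* $\bar f:G\to\mathbb R$ gives the mean of $f(x)$ conditionally on the cell of $x$. Let $M_j$ be the operator that averages a function on $G$ along each line of direction $j$. Define

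$$\rho:=\frac{p\alpha-1}{p-1}\in(0,1),\qquad T:=\prod_{j=1}^d\bigl(\rho I+(1-\rho)M_j\bigr).$$

The eigenvalues of $T$ are powers of $\rho$, so $T$ is invertible.

**Proposition 1 (Explanations are values and line sums).** *Let $u=T\bar f$. For every cell $b$ and every $1\le j\le d$,*

$$\beta_j^f(b)=\frac{p}{(p-1)\rho}\,(u-M_ju)(b),\qquad \beta_0^f(b)+\alpha\sum_{j=1}^d\beta_j^f(b)=u(b).$$

*Hence knowing $\beta^f(b)$ is the same as knowing $u(b)$ and the sums of $u$ on the $d$ lines through $b$.*

*Proof.* Reweight the law of $x$ by $c^{-d}\pi$. The bins remain independent. The $j$th one equals $b_j$ with probability $\alpha=\rho+(1-\rho)/p$ and is otherwise uniform on the other bins. Thus $c^{-d}\mathbb E[\pi f(x)]=u(b)$.

Similarly, $c^{-d}\mathbb E[\pi z_jf(x)]=\alpha g(b)$, where $g$ is defined like $u$ but without the $j$th factor of $T$. By Eq. (1), $\beta_j^f=(g-u)/(1-\alpha)$. Since $u=\rho g+(1-\rho)M_jg$ and $M_ju=M_jg$, we have $g-u=\frac{1-\rho}{\rho}(u-M_ju)$. Finally, $(1-\rho)/(1-\alpha)=p/(p-1)$. ∎

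**Definition 1 (Determining set).** A set $C\subseteq G$ *determines* a class of models if any two models of the class with the same explanations on $C$ have the same explanations on $G$. We call $C$ *determining* if it determines all bounded models, and we write $N(p,d)$ for the smallest size of such a set.

By Proposition 1, two models have the same explanations on $G$ exactly when they have the same binned model. Every function on $G$ is a binned model. Therefore $C$ is determining if and only if the space

$$\mathcal K(C):=\{u\in\mathbb R^G:\ u=0\text{ on }C,\ \text{and }u\text{ sums to }0\text{ on every line meeting }C\}$$

is zero. In particular, **this property does not depend on the bandwidth, the bin boundaries, or the truncated Gaussians.**

## 3. Main result: the number of explanations that determine all the others

### 3.1 A sharp count

**Theorem 2 (Number of explanations, arbitrary models).** *For $p\ge2$ and $d\ge1$, set*

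$$N_*(p,d):=\max\Bigl\{\frac{p^d}{d+1},\ (p-1)^d\Bigr\}.$$

1. *We always have $N(p,d)\ge N_*(p,d)$.*
2. *If $d<p$, then $N(p,d)=(p-1)^d$.*
3. *For every $\varepsilon>0$, we have $N(p,d)\le(1+\varepsilon)N_*(p,d)$ for all but finitely many pairs $(p,d)$.*

The first two parts have short proofs, which also explain the second term of $N_*$.

*Proof of parts 1 and 2.* Each cell imposes $d+1$ linear conditions, so $(d+1)N(p,d)\ge p^d$. Now let $\mathcal Z$ be the space of functions that sum to zero on every line. It is the range of $\prod_j(I-M_j)$ and has dimension $(p-1)^d$. On $\mathcal Z$, each cell imposes only one condition. Hence $N(p,d)\ge(p-1)^d$.

Suppose that $d<p$, and identify the bins with $\mathbb Z_p$. Let $C$ consist of the $(p-1)^d$ cells whose partial sums $b_1+\cdots+b_j$ are all nonzero. Assume that $u\in\mathcal K(C)$ is nonzero. In its support, choose a cell $b$ for which the index $j$ of the first vanishing partial sum is as large as possible.

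Adding $t\ne0$ to $b_j$ makes the first $j$ partial sums nonzero, so $u$ vanishes on $\ell_j(b)\setminus\{b\}$. Moreover, at most $d<p$ values of $t$ make some partial sum vanish, so $\ell_j(b)$ meets $C$. The sum of $u$ on this line is thus zero, which gives $u(b)=0$, a contradiction. ∎

**Direct consequences.** The binned model has $p^d$ values. By Theorem 2, with the best choice of instances, one explanation is asymptotically worth $\min\{d+1,(p/(p-1))^d\}$ of them. The second term is the smaller one for $d\le7$ with quartiles, and for $d\le33$ with deciles. **When there are more bins than features, the $d+1$ numbers of an explanation are worth fewer than three values of the binned model.** Theorem 2 also limits audits. After fewer than $N(p,d)$ instances, the model can still be changed in a way that preserves every inspected explanation and alters some other one.

**Limitations.** We assume that all coefficients are reported, including the intercept. Theorem 2 concerns exact limits and gives no stability guarantee: the norm of $T^{-1}$ is $\rho^{-d}$, so the last degrees of freedom may be very faint. At $\nu=\infty$ they disappear, since $\beta_j^f(b)$ then depends only on $b_j$. For forests, we do prove stability in Section 4.2.

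### 3.2 Instances drawn at random

**Theorem 3 (Threshold for random instances).** *Fix $p\ge2$ and $\theta\in(0,1)$, and set $\theta_*:=1-p^{-1/(p-1)}$. Let $C$ contain each cell independently with probability $\theta$. As $d\to\infty$,*

$$\mathbb P(C\text{ is determining})\longrightarrow\begin{cases}0&\text{if }\theta<\theta_*,\\ e^{-(1-\theta_*)}&\text{if }\theta=\theta_*,\\ 1&\text{if }\theta>\theta_*.\end{cases}$$

The obstruction is explicit. Let $\delta_b$ be the indicator of a cell. The binned model $T^{-1}\delta_b$ is a product of one-dimensional functions, and its explanation vanishes at every cell at distance at least two from $b$. Appendix D shows that, with high probability, $C$ fails only if it misses such a model.

### 3.3 Outline of the proof of Theorem 2

The key step is a rank inequality (Lemma 6): as long as many degrees of freedom remain, some cell removes many of them. When $p$ is large, it shows that choosing cells greedily wastes almost nothing.

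Two regimes need more. When the two terms of $N_*$ are comparable, the same cells must meet both constraints, and we show that random cells nearly do so (Lemma 11). When $p$ is fixed, we superpose random copies of a code so that the equations locally form a regular tree (Lemma 13).

In each case a small space of models survives. We remove it at negligible cost, either greedily (Lemma 7) or by using a few features kept in reserve (Lemmas 8 and 9). Appendix C puts the pieces together.

## 4. Special cases: models with bounded interactions

Let $\mathcal F_k$ be the class of sums of bounded functions of at most $k$ features each. It contains all forests of trees of depth at most $k$. Binning and $T$ preserve this structure, and the binned models form a space of dimension

$$D_k:=\sum_{i=0}^k\binom di(p-1)^i.$$

Products of at most $k$ threshold indicators span this space, so forests of depth $k$ realize all of it. We write $N_k(p,d)$ for the smallest size of a set that determines $\mathcal F_k$, or equivalently all such forests.

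### 4.1 An explicit choice of instances, including additive models

**Proposition 4 (Instances near the diagonal).** *For $1\le k\le d$,*

$$\max\Bigl\{\frac{D_k}{d+1},(p-1)^k\Bigr\}\le N_k(p,d)\le(p-1)D_{k-1}.$$

*In particular, $N_1(p,d)=p-1$.*

*Proof.* The lower bounds follow as in Theorem 2. For the second one, use the functions of the first $k$ coordinates whose line sums vanish in these $k$ directions.

Let $C$ be the union of the balls of radius $k-1$ around the cells $(a,\ldots,a)$, for $a<p$. Let $u\in\mathcal K(C)$ have interactions of order at most $k$. Once $b_j=a$ is fixed, $u-M_ju$ has order at most $k-1$ in the other coordinates, and it vanishes on a ball of radius $k-1$.

Such a function is zero. Indeed, expand it in products of indicators $\mathbf 1_{b_i=a'}$ with $a'\ne a$. A nonzero term with the fewest factors would give a nonzero value in the ball. Thus $u-M_ju$ vanishes when $b_j<p$, and also when $b_j=p$ because its sums in direction $j$ are zero. So $u$ is constant, hence zero. ∎

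For fixed $p$ and $k$, the two bounds differ asymptotically by a factor $k$, and the upper one can be the truth. Take $p=k=2$ and view cells as sign vectors. If $Q$ is symmetric with zero diagonal and $Qb=0$, then $u(y)=y^\top Qy$ has zero explanation at $b$. The symmetric matrices that annihilate $n\le d-\sqrt{2d}$ given vectors form a space of dimension at least $\binom{d-n+1}{2}>d$. This space contains a nonzero matrix with zero diagonal. Hence $N_2(2,d)\sim d$, twice the parameter count.

### 4.2 Forests of depth at least three

From depth three on, this loss disappears and the instances need not be designed.

**Theorem 5 (Random instances are optimal for forests).** *Fix $p\ge2$, $k\ge3$, and $\eta>0$. Let $b^{(1)},\ldots,b^{(n)}$ be independent uniform cells, with $n\ge(1+\eta)D_k/(d+1)$. With probability tending to one as $d\to\infty$, every $f\in\mathcal F_k$ satisfies, at every bandwidth,*

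$$\operatorname{sd}(\bar f)\le d^{k+1}\rho^{1-k}\max_{1\le a\le n}\ \max_{1\le j\le d}\bigl|\beta_j^f(b^{(a)})\bigr|,\tag{2}$$

*where $\operatorname{sd}$ is the standard deviation at a uniform cell. In particular, these cells determine $\mathcal F_k$, and*

$$N_k(p,d)\sim\frac{D_k}{d+1}\sim\frac{(p-1)^k}{k!}\,d^{k-1}.$$

Uniform cells are what the sampler of Tabular LIME produces. To use Eq. (2), apply it to the difference of two forests. If their coefficients at the sampled cells agree up to $\varepsilon$, then their centered binned models agree up to $d^{k+1}\rho^{1-k}\varepsilon$ in root mean square. At the default bandwidth $\nu^2=0.75d$, we have $\rho\sim2/(3pd)$, so **errors are amplified by a factor only polynomial in $d$, whatever the number of trees.** The proof is in Appendix E.

## 5. Conclusion: what a set of explanations reveals

The explanations of Tabular LIME are the values and line sums of a single function on the grid. For arbitrary models, only two obstacles limit what they reveal asymptotically: the number of reported coefficients, and the functions whose line sums all vanish. For forests of fixed depth at least three, only the first obstacle matters, even with random instances.

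Some questions remain open. We do not know the exact range in which $N(p,d)=(p-1)^d$, nor the leading constant of $N_2(p,d)$ for $p\ge3$. It would also be useful to have the corresponding counts when only the top coefficients are displayed.

# Appendix

Appendices A to C prove part 3 of Theorem 2. Appendices D and E prove Theorems 3 and 5, and each can be read on its own.

From now on, $x$ and $y$ denote cells, $[p]:=\{1,\ldots,p\}$, and $\kappa:=1-1/p$. Let $\mathcal L(C)\supseteq\mathcal Z$ be the space of functions that sum to zero on every line meeting $C$. Let $\mathcal Z(C)$ be the space of functions in $\mathcal Z$ that vanish on $C$. We will use the fact that, for any subspace $V\subseteq\mathbb R^G$, restriction to a suitable set of $\dim V$ cells is injective on $V$.

## A. Choosing instances greedily

**Lemma 6 (Rank inequality).** *Let $V\subseteq\mathbb R^G$ be a subspace and let $0\le\gamma<d$. Suppose that, at every cell, the $d$ line sums through that cell have rank at most $\gamma$ as linear forms on $V$. Then*

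$$\dim V\le p^d\psi(\gamma),\qquad\text{where }\ \psi(\gamma):=\kappa^{d-\gamma}+\frac{\gamma}{(p-1)(d-\gamma)}.$$

*Proof.* Say that $j$ is *redundant* at $y$ if, on $V$, the sum over $\ell_j(y)$ is a linear combination of the sums over the lines $\ell_i(y)$ with $i>j$. Each cell has at most $\gamma$ non-redundant directions. Say that $j$ is *blocked* at $x$ if it is redundant at some $y\in\ell_j(x)\setminus\{x\}$. Let $h(x)$ be the number of unblocked directions at $x$.

Draw a uniform cell $w$. Let $J$ be the set of cells $x$ such that $x_j\ne w_j$ for every $j$ blocked at $x$. We claim that restriction to $J$ is injective on $V$.

Otherwise, take a nonzero $u\in V$ vanishing on $J$. In its support, take $x$ for which the binary word $(\mathbf 1_{x_i=w_i})_i$ is lexicographically smallest. Since $x\notin J$, there are $j$ with $x_j=w_j$ and $y\in\ell_j(x)\setminus\{x\}$ at which $j$ is redundant. In the corresponding linear relation, $u(x)$ has coefficient one. Every other cell in the relation agrees with $x$ before coordinate $j$ and differs from $w$ at $j$, so it has a smaller word. Hence $u(x)=0$, a contradiction. It follows that

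$$\dim V\le\mathbb E|J|=\sum_x\kappa^{d-h(x)}.$$

At least $(h(x)-\gamma)_+$ directions $j$ are both unblocked and redundant at $x$. For each of them, $x$ is the only cell of $\ell_j(x)$ where $j$ is redundant. Distinct pairs $(x,j)$ of this kind thus give distinct lines, each carrying $p-1$ non-redundant pairs. Consequently,

$$(p-1)\sum_x(h(x)-\gamma)_+\le\gamma p^d.$$

By convexity, $\kappa^{d-h}\le\kappa^{d-\gamma}+(h-\gamma)_+/(d-\gamma)$ for $0\le h\le d$. Summing over $x$ gives the result. ∎

**Lemma 7 (Greedy choice).**

*(a) For $0<\gamma<d$, some set $C$ satisfies $|C|\le p^d/\gamma$ and $\dim\mathcal L(C)\le p^d\psi(\gamma)$.*

*(b) For every $C\subseteq G$,*

$$N(p,d)\le|C|+\dim\mathcal Z(C)+\frac{2\dim\mathcal L(C)+\Delta p^d}{d},\qquad \Delta:=(1+\log d)\Bigl(\frac dp\,e^{-d/(2p)}+\frac4{p-1}\Bigr).\tag{3}$$

*Proof.* Repeatedly add the cell that lowers $\dim\mathcal L$ the most. By Lemma 6, the drop exceeds $\gamma$ whenever the current dimension exceeds $p^d\psi(\gamma)$. Starting from the empty set gives (a).

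For (b), start from $C$. Since $p^d\psi(0)=\dim\mathcal Z$, the process reaches $\mathcal L=\mathcal Z$. Let $g=\lfloor d/2\rfloor$. On the axis of dimensions, put density $1/\gamma$ on $(p^d\psi(\gamma-1),p^d\psi(\gamma)]$ for $\gamma=1,\ldots,g$, and density $1/(g+1)$ above these intervals. This density is nonincreasing, so every step crosses mass at least one. The number of steps is therefore at most

$$\frac{\dim\mathcal L(C)}{g+1}+p^d\sum_{\gamma=1}^g\frac{\psi(\gamma)-\psi(\gamma-1)}{\gamma}.$$

In this range, $\psi(\gamma)-\psi(\gamma-1)\le\kappa^{d/2}/p+4/((p-1)d)$. This gives the last term of Eq. (3). What remains of $\mathcal K$ lies in $\mathcal Z(C)$, and $\dim\mathcal Z(C)$ further cells remove it. ∎

Write $\zeta(p,d):=N(p,d)/p^d$. The next lemma adapts a recursion used for covering codes (Krivelevich et al., 2003), with a dimension in place of the number of uncovered points.

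**Lemma 8 (Features in reserve).** *For $1\le m<d$ and $C\subseteq[p]^m$,*

$$\zeta(p,d)\le\frac{|C|}{p^m}+\frac{\dim\mathcal L(C)}{p^m}\,\zeta(p,d-m).$$

*Proof.* Choose $J\subseteq[p]^m$ of size $\dim\mathcal L(C)$ such that restriction to $J$ is injective on $\mathcal L(C)$. Let $C'\subseteq[p]^{d-m}$ be a smallest determining set. Consider $u\in\mathcal K\bigl((C\times[p]^{d-m})\cup(J\times C')\bigr)$. For $x\in J$, the function $u(x,\cdot)$ lies in $\mathcal K(C')=\{0\}$. Each $u(\cdot,y)$ then lies in $\mathcal L(C)$ and vanishes on $J$. Hence $u=0$. ∎

**Lemma 9 (A bound up to a constant).** *There is an absolute constant $B$ such that $\zeta(p,d)\le B/d$ whenever $p\le d^{0.9}$.*

*Proof.* We use induction on $d$. Taking $B\ge96$ large enough settles all $d$ below any absolute bound, so assume that $d$ is large.

If $p\ge\log d$, then Eq. (3) with $C=\emptyset$ gives $\zeta(p,d)\le\kappa^d+(2+\Delta)/d\le10/d$.

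If $p<\log d$, apply Lemma 7(a) in dimension $m=\lfloor d/2\rfloor$ with $\gamma=m/16$. Then $\psi(\gamma)\le1/4$, and $p\le(d-m)^{0.9}$. Lemma 8 and the induction hypothesis give $\zeta(p,d)\le48/d+B/(2d)\le B/d$. ∎

## B. Sets that determine almost everything

We bound dimensions by expressing each value $u(x)$ as a combination of many other values with small coefficients.

**Lemma 10 (Test functions).** *Let $V\subseteq H\subseteq\mathbb R^G$ be subspaces, and let $P_H$ be the orthogonal projection onto $H$. Suppose that $\langle\varphi_x,u\rangle=u(x)$ for all $u\in V$ and $x\in G$. Then $\dim V\le\sum_x\|P_H\varphi_x\|^2$.*

*Proof.* We have $P_V\delta_x=P_V\varphi_x=P_VP_H\varphi_x$, and $\dim V=\sum_x\|P_V\delta_x\|^2$. ∎

### B.1 Many bins

**Lemma 11 (Random cells meet both constraints).** *Fix $\eta>0$, and let $d\to\infty$ with $d^{3/4}\le p=o(d)$. Let $C$ contain each cell independently with probability $\theta=(1+\eta)\max\{1/d,\kappa^d\}$. Then*

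$$\mathbb E\dim\mathcal L(C)=o(p^d)\qquad\text{and}\qquad\mathbb E\dim\mathcal Z(C)=o\bigl((p-1)^d\bigr).$$

*Proof.* Fix a cell $x$ and an integer $L$.

*The space $\mathcal L(C)$.* By monotonicity, we may take $\theta=(1+\eta)/d$. Let $y$ be at distance $i$ from $x$. Call a direction $j$ *open* at $y$ if $y_j=x_j$ and $\ell_j(y)\setminus\{y\}$ meets $C$. The number $n(y)$ of open directions is binomial with parameters $d-i$ and $\tau:=1-(1-\theta)^{p-1}$. Here $\tau\to0$, and the mean $t_i:=(d-i)\tau$ is asymptotic to $(1+\eta)(p-1)$ for fixed $i$.

Every $u\in\mathcal L(C)$ satisfies

$$u(y)=\Bigl(1-\frac{n(y)}{t_i}\Bigr)u(y)-\frac1{t_i}\sum_{j\text{ open}}\ \sum_{y'\in\ell_j(y)\setminus\{y\}}u(y').$$

Start at $x$, and apply this identity to the terms $u(y')$ until distance $L$ is reached. We obtain a test function whose value at distance $i\le L$ is

$$\varphi_x(y)=\frac{(-1)^iW(y)e(y)}{t_0\cdots t_{i-1}}.$$

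Here $W(y)$ counts the shortest paths from $x$ to $y$ that use only open directions. The factor $e(y)$ equals $1-n(y)/t_i$ if $i<L$, and $1$ if $i=L$.

Whether step $s$ of a path is open depends only on cells at distance $s$ from $x$. Hence $e(y)$ is independent of $W(y)$, and $\mathbb E e(y)^2\le1/t_i$ for $i<L$. Two distinct paths use disjoint sets of cells at the step where they first separate. Therefore $\mathbb E W(y)^2\le i!\,\tau^i+(i!)^2\tau^{i+1}$. There are $\binom di(p-1)^i$ cells at distance $i$, so

$$\mathbb E\|\varphi_x\|^2\le(1+L!\,\tau)\Bigl(\sum_{i<L}\frac{(p-1)^i}{t_0\cdots t_i}+\frac{(p-1)^L}{t_0\cdots t_{L-1}}\Bigr)\longrightarrow(1+\eta)^{-L}.$$

Apply Lemma 10 with $H=\mathbb R^G$, and let $L$ grow.

*The space $\mathcal Z(C)$.* We return to the original $\theta$. Let $y$ be at distance $i\le\sqrt d$ from $x$, and set $r_i:=\kappa^{d-i}$. A *successor* of $y$ is a cell $y'\ne y$ that differs from $y$ only in coordinates where $y$ agrees with $x$. Every $u\in\mathcal Z$ is fixed by the product of the $I-M_j$ over these coordinates. Moving the diagonal term to the left gives

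$$u(y)=\sum_{y'\text{ successor}}a(y,y')u(y'),\qquad a(y,y'):=\frac{r_i}{1-r_i}\Bigl(\frac{-1}{p-1}\Bigr)^{\operatorname{dist}(y,y')}.$$

The binomial formula gives $\sum_{y'}a(y,y')^2=r_i/(1-r_i)$. Since $\sqrt d=o(p)$ and $\kappa^d\to0$, this is at most $\theta/(1+\eta/2)$ for large $d$. Once normalized, the numbers $a(y,y')^2$ define a Markov chain. Its step length is binomial with parameters $d-i$ and $1/p$, conditioned to be positive, so its mean is at most $1+d/p$.

If $u$ also vanishes on $C$, we may multiply each $u(y')$ by $\sigma(y'):=1-\mathbf 1_{y'\in C}/\theta$. These variables are independent and centered, with variance at most $1/\theta$. Iterate from $y_0=x$, stopping after $L$ steps or as soon as the distance exceeds $\sqrt d$. This gives the test function

$$\varphi_x=\sum_{(y_1,\ldots,y_l)}\ \prod_{s=1}^la(y_{s-1},y_s)\sigma(y_s)\ \delta_{y_l},$$

where the sum runs over stopped chains. Distances increase along a chain, so distinct chains have distinct sets of cells, and their random coefficients are orthogonal. Also $\|P_{\mathcal Z}\delta_y\|^2=\kappa^d$. Bounding the probability of an early stop by Markov's inequality, we get

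$$\mathbb E\|P_{\mathcal Z}\varphi_x\|^2\le\kappa^d\Bigl((1+\eta/2)^{-L}+\frac{L(1+d/p)}{\sqrt d}\Bigr).$$

The last term tends to zero. Apply Lemma 10 with $H=\mathcal Z$, and let $L$ grow. ∎

### B.2 A fixed number of bins

A *template of block size $r$* in $[p]^m$ consists of a set $C_0$ with $|C_0|\le p^m/(rm)$, a set of *rare* cells, and a family of disjoint *blocks*. Each block has $r$ elements and is the set of non-rare cells of a line meeting $C_0$. Its direction is that of the line.

**Lemma 12 (Existence of templates).** *Fix $p$. There is an integer $r\ge1$ such that, as $m_0\to\infty$, templates of block size $r$ exist in some dimension $m\sim m_0$ with the following properties.*

*(i) The blocks cover all but $o(p^m)$ cells.*

*(ii) Uniformly in $y$ and $j$, only $o(m)$ neighbors of $y$ lie in blocks of direction $j$.*

*Proof.* Suppose first that $p$ is a prime power. Kabatiansky and Panchenko (1988) proved that, as $m\to\infty$, there are sets $C_0\subseteq[p]^m$ of minimum distance at least three and size $(1-o(1))p^m/(1+m(p-1))$. Take $r=p-1$, declare $C_0$ rare, and use all the lines meeting it. The blocks are disjoint and (i) holds.

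For (ii), consider the neighbors of $y$ outside $\ell_j(y)$ that lie in blocks of direction $j$. Each determines a different element of $C_0$, which agrees with $y$ outside $j$ and one other coordinate. Two of these elements cannot have the same $j$th coordinate, because their distance would be at most two. So at most $2p$ neighbors are counted in (ii).

Otherwise, write $p=p_1\cdots p_s$ with coprime prime powers and $s\ge2$. Let $r$ be the number of units of $\mathbb Z_p$, and let $\Gamma=\prod_i\mathbb Z_{p_i}^{a_i}$. Since $\log p_1/\log p_2$ is irrational, we can choose the exponents so that $\min_i a_i\to\infty$ and $|\Gamma|\sim rm_0$.

All but $o(|\Gamma|)$ elements of $\Gamma$ have order $p$, and the units act freely on these. Choose representatives $h_1,\ldots,h_m$ of the orbits, so that $m\le|\Gamma|/r$ and $m\sim m_0$. The homomorphism $\Phi(x)=\sum_jx_jh_j$ maps $\mathbb Z_p^m$ onto $\Gamma$. Let $C_0$ be its kernel, and call $x$ rare if $\Phi(x)$ has order less than $p$.

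On a line of direction $j$ through $C_0$, the map $\Phi$ takes the values $th_j$, and exactly $r$ of them have order $p$. Every non-rare cell lies on exactly one line meeting $C_0$. This defines the blocks and proves (i).

Finally, the neighbor $y+te_i$ lies in a block of direction $j$ only if $th_i=t'h_j-\Phi(y)$ for some unit $t'$. For each $t\ne0$ and each $t'$, the number of solutions $i$ is at most $|\Gamma|/|t\Gamma|\le2^{-\min_i a_i}|\Gamma|=o(m)$. This proves (ii). ∎

We now use the principle that a locally tree-like regular system has nearly full rank; see Bordenave et al. (2011). We prove the case that we need.

**Lemma 13 (Almost no waste with fixed $p$).** *In the dimensions given by Lemma 12, some $C\subseteq[p]^m$ satisfies $|C|\le p^m/m$ and $\dim\mathcal L(C)=o(p^m)$.*

*Proof.* A symmetry of the grid permutes the coordinates and the bins within each coordinate. Apply $r$ independent uniform symmetries to the template, and give each copy its own color. Let $C$ be the union of the copies of $C_0$.

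Let $V$ consist of the functions in $\mathcal L(C)$ that vanish on the rare cells of all copies. Its codimension in $\mathcal L(C)$ is $o(p^m)$, and its elements sum to zero on every block. If $r=1$, we are done by (i). Assume that $r\ge2$.

*Short cycles are rare.* A *walk* is a sequence $y_0,\ldots,y_l$ in which $y_{s-1}\ne y_s$ share a block, with different colors at consecutive steps. Call it *closing* if its directions $j_1,\ldots,j_{l-1}$ are distinct and $j_l=j_1$. For fixed $l\ge2$, there are $O(p^mm^{l-1})$ candidate closing walks, colors included. Fix one of them. Let $E_s$ be the event that $y_{s-1}$ lies in a block with the color and direction of step $s$.

For $s<l$, consider the symmetries that fix $y_0$ and act trivially on coordinates $j_1,\ldots,j_{s-1}$. They preserve $E_1,\ldots,E_{s-1}$, fix $y_{s-1}$, and permute the other directions transitively. A cell lies in at most one block of each color. Hence $\mathbb P(E_s\mid E_1,\ldots,E_{s-1})\le1/(m-s+1)$.

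The conditional probability of $E_l$ is $o(1)$. If $l=2$, it is at most $1/m$ by independence of the colors. If $l\ge3$, only the earlier events of the same color matter, and these have $s\le l-2$. They are preserved by the symmetries that fix $y_0$ and act trivially on $j_1,\ldots,j_{l-2}$. Such symmetries fix direction $j_1$ and send $y_{l-1}$ to any of $(m-l+2)(p-1)$ neighbors of $y_{l-2}$. Property (ii) gives the claim.

The expected number of closing walks of length $l$ is thus $o(p^m)$. Now consider the incidence graph of cells and colored blocks, whose degrees are at most $r$. Every cycle repeats a direction, so it contains a closing walk. Fix $L$. Using (i), we find that all but an expected $o(p^m)$ cells $x$ have a neighborhood of radius $2L$ that is a full $r$-regular tree.

*The test function.* For such an $x$ and $1\le i\le L$, let $S_i$ be the set of endpoints of walks of length $i$ from $x$. Then $|S_i|=r(r-1)^{2i-1}$. Summing over blocks gives, by induction,

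$$\sum_{y\in S_i}u(y)=(-1)^ir(r-1)^{i-1}u(x)\qquad(u\in V).$$

So $(-1)^i\mathbf 1_{S_i}/(r(r-1)^{i-1})$ is a test function of squared norm $(r-1)/r$. These $L$ functions have disjoint supports, and their average has squared norm at most $1/L$. At all other cells, take $\varphi_x=\delta_x$. Lemma 10 gives $\mathbb E\dim V\le p^m/L+o(p^m)$, and $L$ is arbitrary. ∎

## C. Proof of the main result

Suppose that part 3 of Theorem 2 fails for some $\varepsilon>0$ and infinitely many pairs. By part 2, these pairs have $p\le d$, so they contain a sequence with $d\to\infty$. After passing to a subsequence, we are in one of three cases. In each, we show that $N\le(1+o(1))N_*$, a contradiction.

*Case 1: $d\le\frac12p\log p$.* The $p^{d-1}$ cells with $\sum_jx_j\equiv0\pmod p$ meet every line, so $N\le p^{d-1}+(p-1)^d$. Here $p\to\infty$ and $\kappa^d\ge p^{-1/2-o(1)}$. The first term is therefore negligible.

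*Case 2: $d>\frac12p\log p$ and $p\ge d^{3/4}$.* Then $d/p\ge\frac38\log d$, so $\Delta\to0$. Take expectations in Eq. (3) with the random set of Lemma 11. We obtain $N\le(1+\eta+o(1))N_*$ for every $\eta>0$.

*Case 3: $p<d^{3/4}$.* We may assume that $p$ is constant or tends to infinity. Fix $\delta\in(0,1)$. There are $m\sim(1-\delta)d$ and $C\subseteq[p]^m$ such that

$$|C|\le\frac{p^m}{(1-\delta)m}\qquad\text{and}\qquad\dim\mathcal L(C)=o(p^m).$$

For constant $p$, this is Lemma 13. For $p\to\infty$, it is Lemma 7(a) with $\gamma=(1-\delta)m$, since $\psi(\gamma)\le e^{-\delta m/p}+1/(\delta(p-1))\to0$.

Eventually $p\le(d-m)^{0.9}$, so Lemmas 8 and 9 give

$$\zeta(p,d)\le\frac1{(1-\delta)m}+o(1)\,\frac B{d-m}=\frac{(1-\delta)^{-2}+o(1)}{d}.$$

Letting $\delta\to0$ completes the proof. ∎

## D. Proof of Theorem 3

Call $x$ *hidden* if the ball of radius one around $x$ misses $C$. In that case $\delta_x\in\mathcal K(C)$, so $C$ is not determining. A cell is hidden with probability $q=(1-\theta)^{1+d(p-1)}$. The expected number of hidden cells is

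$$\mu=(1-\theta)\bigl(p(1-\theta)^{p-1}\bigr)^d.$$

By the Harris and Janson inequalities (Alon and Spencer, 2016, Chapter 8), the probability that no cell is hidden lies between $(1-q)^{p^d}$ and $e^{-\mu+\mu'}$. Here $\mu'$ is the expected number of pairs of distinct hidden cells whose balls intersect. Two distinct balls share at most $p$ cells, so $\mu'=O(d^2q\mu)=o(\mu)$. The probability that no cell is hidden thus has the limit stated in the theorem.

It remains to show that, for $\theta\ge\theta_*$, there is no other obstruction with high probability. Call $y$ *hard* if none of the sets $\ell_j(y)\setminus\{y\}$ is contained in $C$. Every $u\in\mathcal K(C)$ is supported on hard cells.

Consider $h$ neighbors of a cell, in $h$ different directions. Their punctured lines in the other $d-h$ directions are pairwise disjoint. The probability that some cell has hard neighbors in $h$ directions is therefore at most

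$$p^d(dp)^h(1-\theta^{p-1})^{h(d-h)}.$$

Fix $h$ large enough that this tends to zero.

Call a cell *poor* if fewer than $h$ of its lines meet $C$. For two neighbors, the punctured lines in the $d-1$ other directions are pairwise disjoint. Each misses $C$ with probability $(1-\theta)^{p-1}\le1/p$. The probability that some two neighbors are both poor is at most

$$p^d\cdot dp\cdot\bigl(d^hp^{-(d-h)}\bigr)^2\longrightarrow0.$$

Assume that neither event occurs and that no cell is hidden. Suppose that $u\in\mathcal K(C)$ and $u(x)\ne0$. Each line through $x$ that meets $C$ contains another cell of the support of $u$, and that cell is hard. So every cell of the support is poor. Since $x\notin C$ is not hidden, at least one of its lines meets $C$. This gives two poor neighbors, a contradiction. ∎

## E. Proof of Theorem 5

Implicit constants depend only on $p$, $k$, and $\eta$. Set

$$L:=\lceil\log^2d\rceil,\qquad\Lambda:=\frac{(p-1)^k}{k}\binom d{k-1}\sim\frac{D_k}{d+1}.$$

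We construct a matrix of small norm that fixes every centered model whose sampled coefficients vanish.

### E.1 Fourier form of an explanation

Identify $G$ with $\mathbb Z_p^d$, and let $\chi_s$ be the character indexed by $s\in\mathbb Z_p^d$. Write $S$ for the support of $s$, and likewise $S'$ and $S_i$ for those of $s'$ and $s_i$. Let $\mathcal I=\{s:1\le|S|\le k\}$.

For $f\in\mathcal F_k$, the function $u=T\bar f$ is a constant plus $\sum_{s\in\mathcal I}\hat u_s\chi_s$. The operator $I-M_j$ keeps the terms with $j\in S$, and $T\chi_s=\rho^{|S|}\chi_s$. For $1\le a\le n$, define a matrix indexed by $\mathcal I$:

$$(A_a)_{s,s'}:=\frac{|S\cap S'|}{|S|}\,\chi_{s'-s}(b^{(a)}).$$

Then $(A_a\hat u)_s=\chi_{-s}(b^{(a)})\,|S|^{-1}\sum_{j\in S}(u-M_ju)(b^{(a)})$. By Proposition 1,

$$\|A_a\hat u\|\le\sqrt{D_k}\,\rho\max_{j\ge1}\bigl|\beta_j^f(b^{(a)})\bigr|.\tag{4}$$

The matrices $X_a:=I-A_a$ are independent and centered, with zero diagonal. Let $Y_l$ be the average of $X_{a_1}\cdots X_{a_l}$ over all tuples of distinct indices.

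A *path* of length $l$ is a sequence $s_0,\ldots,s_l$ in $\mathcal I$ whose consecutive terms are distinct and have intersecting supports. Its weight is $w=\prod_i|S_{i-1}\cap S_i|/|S_{i-1}|$. A permutation of the steps is *admissible* if adding the increments $s_i-s_{i-1}$ to $s_0$ in the permuted order again gives a path.

A coordinate is *born* at the first index $i$ for which it belongs to $S_i$. Step $i$ is *fresh* if $k-1$ coordinates are born at $i$. In that case, $S_i$ has exactly one other coordinate, which is *carried* from $S_{i-1}$.

### E.2 Counting admissible orders

The following lemma is where $k\ge3$ is needed.

**Lemma 14 (Fresh steps can hardly be reordered).** *A path of length at most $L$ with $t$ non-fresh steps has at most $L^{10(k+1)(t+1)}$ admissible permutations.*

*Proof.* Call a coordinate *dirty* if it belongs to $S_0$, or to $S_i$ for a non-fresh step $i$. Call an index $i\ge1$ *clean* if step $i$ is fresh and no coordinate born at $i$ is dirty. At most $(k+1)(t+1)$ indices are not clean, including $0$. The clean indices form at most that many maximal intervals, which we call *runs*.

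A coordinate born at a clean index can appear later only by being carried at each successive step. Call a clean index $i$ a *link* if one of the coordinates born at $i$ is carried to $S_{i+1}$. Call a coordinate *private* if it occurs in only one support. A link has $k-2\ge1$ private coordinates, and any other clean index has $k-1\ge2$. If $i<i'$ are consecutive links of a run, the coordinate passed on by $i$ occurs exactly in $S_i,\ldots,S_{i'}$.

Call an index *regular* if it is clean and is not among the first two or last two links of its run. At most $5(k+1)(t+1)$ indices are not regular.

*Claim: if $v=\sum_{i\in\partial}\pm s_i$ has at most $k$ nonzero coordinates, then the index set $\partial$ contains at most one regular index.*

A coordinate that occurs in exactly one term of the sum is nonzero in $v$. Two clean indices that are not links would give $2(k-1)>k$ such coordinates. So suppose that $\partial$ contains a regular link $i$. Let $i'<i''$ be the next two links of its run, and let $j$ be the coordinate passed on by $i$. There are three possibilities.

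- No other term contains $j$. Then $v_j\ne0$.
- The set $\partial$ contains an index strictly between $i$ and $i'$. That index has at least two private coordinates.
- The set $\partial$ contains $i'$, which has a private coordinate. In addition, either the coordinate passed on by $i'$ is nonzero in $v$, or $\partial$ contains an index in $(i',i'']$, which has a private coordinate too.

Besides the private coordinates of $i$, we have found at least one nonzero coordinate of $v$, and at least two if another term contains $j$. The same argument applies to the coordinate carried into $S_i$, using the two preceding links. It gives different coordinates, since they are born before $i$.

The total is at least $(k-2)+1+1=k$, and it exceeds $k$ unless no other term meets $S_i$. In that last case, all $k$ coordinates of $S_i$ are nonzero in $v$, and a second regular index would add a private one. The claim follows.

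Now perform the steps in an admissible order. Let $P$ consist of $0$ and the steps performed so far. The current position is

$$\sum_{i=0}^l\bigl(\mathbf 1_{i\in P}-\mathbf 1_{i+1\in P}\bigr)s_i,$$

so the claim applies to the set $\partial$ of indices with a nonzero coefficient. Performing step $i$ toggles the membership of both $i-1$ and $i$ in $\partial$.

Call step $i$ *ordinary* if both these indices are regular. The claim holds before and after such a step, so exactly one of the two indices is in $\partial$ beforehand. It is the unique regular element $i_*$ of $\partial$, and the step must be whichever of $i_*$ and $i_*+1$ is not in $P$. Thus $P$ leaves at most one ordinary step available.

The whole order is therefore determined by the positions of the other steps, of which there are at most $10(k+1)(t+1)$. ∎

### E.3 The second moment

**Lemma 15 (Decay of $Y_l$).** *For large $d$ and $0\le l\le L$,*

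$$\mathbb E\|Y_l\|_{\mathrm F}^2\le2kL^{10(k+1)}D_k\,(1+\eta/2)^{-l}.$$

*The same bound holds for the average $Y_l^{(a)}$ over tuples that avoid a given index $a$.*

*Proof.* By independence and centering, only pairs of tuples with the same underlying set contribute. Hence

$$\mathbb E\|Y_l\|_{\mathrm F}^2=\frac{(n-l)!}{n!}\sum_\sigma\mathbb E\bigl\langle X_1\cdots X_l,\ X_{\sigma(1)}\cdots X_{\sigma(l)}\bigr\rangle_{\mathrm F},$$

where $\sigma$ ranges over permutations. Expand both products. By orthogonality of characters, each $X_a$ must contribute the same increment to both. The sum therefore equals $\sum w(\mathbf s)w(\mathbf s^\sigma)$, taken over paths $\mathbf s$ and admissible $\sigma$, where $\mathbf s^\sigma$ is the reordered path.

The map $(\mathbf s,\sigma)\mapsto(\mathbf s^\sigma,\sigma^{-1})$ is an involution, and $ww'\le(w^2+w'^2)/2$. By Lemma 14, the sum is at most

$$\sum_{\mathbf s}w(\mathbf s)^2L^{10(k+1)(t(\mathbf s)+1)},\tag{5}$$

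where $t(\mathbf s)$ is the number of non-fresh steps.

We sum the squared weights one step at a time. From a support $S$, there are at most $|S|\binom d{k-1}(p-1)^k$ fresh steps, each of squared weight $|S|^{-2}$. Their total is at most $\Lambda$ when $|S|=k$, and at most $k\Lambda$ otherwise. The latter case occurs only at the start or just after a non-fresh step.

A non-fresh step uses at most $k-2$ new coordinates, and its other coordinates are among at most $kL$ old ones. These steps contribute $O(L^kd^{k-2})=O(L^k\Lambda/d)$.

Summing over $s_0$ and over the positions of the non-fresh steps, we bound Eq. (5) by

$$kL^{10(k+1)}D_k\Lambda^l\bigl(1+O(L^{11k+10}/d)\bigr)^l\le2kL^{10(k+1)}D_k\Lambda^l.$$

Finally, $n-L\ge(1+\eta/2)\Lambda$ for large $d$. This gives the bound with $n$ matrices, and also with $n-1$. ∎

### E.4 End of the proof

By Lemma 15 and Markov's inequality, with probability tending to one,

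$$\|Y_L\|_{\mathrm F}\le\frac12\qquad\text{and}\qquad\sum_{l<L}\frac1n\sum_{a=1}^n\|Y_l^{(a)}\|_{\mathrm F}\le\sqrt{dD_k}.$$

This event depends neither on $f$ nor on $\nu$. Averaging the identity $I-X_{a_1}\cdots X_{a_L}=\sum_{l<L}X_{a_1}\cdots X_{a_l}A_{a_{l+1}}$ over tuples of distinct indices gives

$$\hat u=Y_L\hat u+\sum_{l<L}\frac1n\sum_{a=1}^nY_l^{(a)}A_a\hat u.$$

With Eq. (4), we obtain

$$\|\hat u\|\le2\sqrt d\,D_k\,\rho\max_a\max_{j\ge1}\bigl|\beta_j^f(b^{(a)})\bigr|.$$

Since $\operatorname{sd}(\bar f)\le\rho^{-k}\|\hat u\|$ and $2\sqrt d\,D_k\le d^{k+1}$ for large $d$, Eq. (2) follows.

If all sampled explanations of $f$ vanish, then $\bar f$ is constant by Eq. (2), and the intercept shows that this constant is zero. By linearity, the sampled cells determine $\mathcal F_k$. As $\eta$ is arbitrary, the lower bound of Proposition 4 gives $N_k(p,d)\sim D_k/(d+1)$. ∎
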